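\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Est}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\BigO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Split}{\operatorname{Split}}

\title{Dynamic estimation on\\slowly moving domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of tracking the solution of a Poisson equation at a point while the domain, the source, the boundary values, and the point all move, given pointwise access to the data and to the distance to the boundary.
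Gokhale, Khodak, and Silwal~\cite{gks} showed that when only the boundary values change, the leading cost of maintaining accuracy $\epsilon$ along a sequence of path length $S$ is $\tO(S/\epsilon^2)$.
Their argument uses linearity, whereas the solution depends on the domain nonlinearly and in general only H\"older continuously.
We determine the optimal cost for every class of domains closed under translation and enlargement.
Up to lower-order factors it is $S\epsilon^{-\max\{2,1/\beta\}}$, where $\beta$ is the boundary H\"older exponent of the class, while re-solving whenever the answer may have changed costs $S\epsilon^{-2-1/\beta}$.
The exponent $2$ of the linear theory thus survives a moving boundary exactly when $\beta\ge\frac12$.
This includes all simply connected planar domains, where the cost drops from $S/\epsilon^4$ to $\tO(S/\epsilon^2)$.
The main ingredient is a branching walk on spheres that compares two domains at Hausdorff distance $\alpha$ with standard deviation about $\alpha^\beta$ at polylogarithmic cost.
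We also show that $\tO(S/\epsilon^2)$ queries suffice at interior points under any uniform exterior cone condition, and that unknown step sizes cost an additional $\tO(1/\epsilon)$ queries per step, which is necessary.
\end{abstract}

\section{Introduction}

Many simulations solve the same partial differential equation (PDE) repeatedly on a geometry that changes a little each time.
Examples include shape optimization~\cite{dwos} and interactive scenes with moving objects~\cite{skeletons}.
When the geometry is complicated and the solution is needed at few points, a popular solver is walk on spheres (WoS)~\cite{muller,sawhney}.
It sees the domain only through distance queries and reaches accuracy $\epsilon$ with $\tO(\epsilon^{-2})$ of them.
We ask how much of this work must be repeated when the boundary moves.

Gokhale, Khodak, and Silwal~\cite{gks} answer this kind of question for linear maps.
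Given an estimator whose fluctuations scale with the norm of its input, they track a sequence with step sizes $\alpha_1,\dots,\alpha_m$ at a leading cost of $\tO(S/\epsilon^2)$, where $S=\sum_i\alpha_i$.
For the Dirichlet problem they fix the domain and the evaluation point, so that the solution is the integral of the boundary data against a fixed harmonic measure.
Once the boundary moves, consecutive harmonic measures can be mutually singular.
Moreover, a displacement of size $\alpha$ can change the solution by $\alpha^\beta$, where the exponent $\beta\le1$ reflects the sharpest features of the boundary.
The answer may then change by $\epsilon$ as many as $S\epsilon^{-1/\beta}$ times, and each new solve costs $\epsilon^{-2}$.
We show that these two costs add instead of multiplying.
Our contributions are as follows:

\begin{enumerate}[leftmargin=*]
\item \textbf{Optimal cost:}
For every class of domains closed under translation and enlargement, in every fixed dimension $d\ge2$, the query complexity of tracking is
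\[
S\cdot\epsilon^{-\max\{2,\,1/\beta\}}
\]
up to logarithmic factors, where $\beta$ is the best exponent of the class (Theorem~\ref{thm:main}).
If the best exponent is not attained, a further factor $\epsilon^{-o(1)}$ may appear.
The bound does not depend on the length of the sequence.
\item \textbf{A concentrated estimator for changes of shape:}
We estimate the difference between two solutions with a standard deviation that matches, up to logarithms, the worst-case size of that difference (Theorem~\ref{thm:estimator}).
No smoothness of the boundaries and no correspondence between them is needed.
Coupling the two walks cannot achieve this.
\item \textbf{Interior points:}
If the evaluation point stays away from the boundary, then $\tO(S/\epsilon^2)$ queries suffice under a uniform version of the exterior cone condition assumed in~\cite{gks}, however small $\beta$ is (Theorem~\ref{thm:interior}).
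\item \textbf{Adaptivity:}
If the step sizes are not given, an additional $\tO(m/\epsilon)$ queries suffice, and $\Omega(m/\epsilon)$ are necessary.
Our guarantees also hold when the motion depends on earlier estimates, as it does in shape optimization.
\end{enumerate}

\noindent\textbf{Related Work.}
Dynamic estimation was developed for traces by Dharangutte and Musco~\cite{dm} and Woodruff, Zhang, and Zhang~\cite{wzz}, and extended to general linear maps and path-length bounds in~\cite{gks}.
We combine differences along a binary tree, as in~\cite{wzz}, in the streaming algorithms of Woodruff and Zhou~\cite{wz}, and in multilevel methods for parametric integrals~\cite{heinrich}.
That part of our argument is standard, and our work lies in building an estimator to feed into the tree.

For a fixed domain, Binder and Braverman~\cite{bb} determine the length of a WoS walk, and Pauli et al.~\cite{pauli} give a multilevel version.
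Work in graphics reuses walks across evaluation points~\cite{bvc,clusters,worlds}, repairs stored walks when objects are inserted~\cite{skeletons}, and estimates shape derivatives~\cite{dwos}.
To our knowledge, none of it bounds the cost of tracking in terms of the motion of the boundary.

The closest idea to our estimator is that of Giles and Bernal~\cite{gb}, who run two discretizations of a diffusion together and split the surviving path when the other one exits.
They split once and assume that the solution is Lipschitz, which, as they note, can fail at re-entrant corners.
A single split does not help WoS, since each copy costs nearly as much as a whole walk.
We instead resample at every dyadic scale.
This is the multilevel splitting method from rare-event simulation~\cite{kahn}, and our second-moment recursion is of the kind studied by C\'erou, Del Moral, and Guyader~\cite{cerou}.

\section{The nonlinear dynamic estimation problem}
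\label{sec:framework}

We first isolate the property of an estimator that we need.
Let $\mathcal X$ be a subset of a normed space with $0\in\mathcal X$, and let $F:\mathcal X\to\R$ be any map with $F(0)=0$.
A sequence $v_1,\dots,v_m\in\mathcal X$ arrives online, with {\bf step sizes} $\alpha_i$ and {\bf path length} bound $S\ge1$ satisfying
\begin{equation}
\|v_i-v_{i-1}\|\le\alpha_i,\qquad \sum_{i=1}^m\alpha_i\le S,\qquad v_0=0.
\end{equation}
At time $i$ we may query any of $v_1,\dots,v_i$ and must output a number $\tilde F_i$.
For $\epsilon,\delta\in(0,\frac12)$, an algorithm {\bf tracks} $F$ if with probability at least $1-\delta$ we have $|\tilde F_i-F(v_i)|\le\epsilon$ for all $i$.
Its cost is its expected total number of queries.
We write $\|Z\|_k=(\E|Z|^k)^{1/k}$.
The notation $\tO$ hides factors polylogarithmic in $S$, $1/\epsilon$, and $1/\delta$, and also in $m$ for bounds that involve $m$.

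Without linearity, $F(v)-F(v')$ cannot be obtained by applying a static estimator to $v-v'$.
We therefore replace the norm-concentration of~\cite{gks} by a condition on pairs, and we allow a H\"older exponent.

\begin{definition}[$\beta$-Concentrated Estimator]
\label{def:concentrated}
For $\beta\in(0,1]$, the map $F$ has a {\bf $\beta$-concentrated estimator} if for each tolerance $\eta\in(0,\frac12)$ there are a randomized procedure $\Est_\eta$ and numbers $c,q\ge1$, at most polylogarithmic in $1/\eta$, with the following property.
For all $v,v'\in\mathcal X$, a draw $Z=\Est_\eta(v,v')$ uses at most $q$ queries in expectation and satisfies
\begin{equation}
|\E Z-(F(v)-F(v'))|\le\eta,\qquad \|Z\|_2\le c\|v-v'\|^\beta+\eta,\qquad |Z|\le c.
\end{equation}
\end{definition}

Throughout this section $p=\max\{2,1/\beta\}$.
Using $|Z|\le c$ when $\|v-v'\|>1$, we see that
\begin{equation}\label{eq:holder}
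\|Z\|_2\le c\|v-v'\|^{1/p}+\eta
\qquad\text{and hence}\qquad
|F(v)-F(v')|\le c\|v-v'\|^{1/p}+2\eta.
\end{equation}

\begin{table}[t]
\centering
\caption{Cost of tracking the solution on a moving domain, with logarithmic and $\epsilon^{-o(1)}$ factors suppressed.
Re-solving means running WoS afresh whenever the answer may have moved by $\epsilon$.
The exponent $b$ depends on the aperture of the cone and can be arbitrarily small when $d\ge3$.}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Domains} & \textbf{Exponent} & \textbf{Re-solving} & \textbf{Optimal cost}\\
\midrule
Convex (\S\ref{sec:moving}) & $1$ & $S\epsilon^{-3}$ & $S\epsilon^{-2}$\\
Simply connected, planar (\S\ref{sec:moving}) & $1/2$ & $S\epsilon^{-4}$ & $S\epsilon^{-2}$\\
Exterior cone condition (\S\ref{sec:moving}) & $b$ & $S\epsilon^{-2-1/b}$ & $S\epsilon^{-\max\{2,1/b\}}$\\
-- at interior points (\S\ref{sec:interior}) & $b$ & at least $S\epsilon^{-3}$ & $S\epsilon^{-2}$\\
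\bottomrule
\end{tabular}
\end{table}

\subsection{Tracking with known step sizes}

When the step sizes are given, we measure time by the distance traveled, $t_i=\alpha_1+\dots+\alpha_i$, with $t_0=0$.
For a resolution $\Delta>0$ and a level $\ell\ge0$, cut $[0,\infty)$ into half-open cells of length $2^\ell\Delta$.
Let $\pi_\ell(i)$ be the first index $j\ge0$ for which $t_j$ lies in the same cell as $t_i$.
Algorithm~\ref{alg:track} makes queries only on entering a new cell, and it needs to retain only the elements $v_{\pi_\ell(i)}$.

\begin{theorem}[Tracking, known step sizes]
\label{thm:known}
If $F$ has a $\beta$-concentrated estimator, then Algorithm~\ref{alg:track}, run with $\eta=\kappa\epsilon^2/S$ for a small enough constant $\kappa>0$, tracks $F$ at cost $\tO(S\epsilon^{-p})$.
\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{AnchorShift}
\label{alg:track}
\KwIn{sequence $v_i$ with step sizes $\alpha_i$, path length bound $S$, accuracy $\epsilon$, failure probability $\delta$, estimator $\Est_\eta$ with constant $c$}
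$\Delta\gets(\frac{\epsilon}{4c})^p$, \ $H\gets\lceil\log_2(2S/\Delta)\rceil$, \ $n\gets\lceil8\ln(2^H/\delta)\rceil$, \ $\tilde F_0\gets0$\;
\For{$i=1,\dots,m$}{
\eIf{$\pi_0(i)<i$}{
$\tilde F_i\gets\tilde F_{i-1}$\tcp*{reuse the last estimate}
}{
$\ell\gets\max\{\ell':\pi_{\ell'}(i)=i\}$, \ $j\gets\pi_{\ell+1}(i)$\tcp*{find level and parent}
$\hat D_i\gets$ median of $n$ averages, each of $16H^22^\ell$ fresh draws of $\Est_\eta(v_i,v_j)$\;
$\tilde F_i\gets\tilde F_j+\hat D_i$\;
}
}
\KwOut{estimates $\tilde F_1,\dots,\tilde F_m$}
\end{algorithm}

\begin{proof}
We have $H=\BigO(\log\frac1\eta)$ and $\eta\ln\frac1\eta\le\sqrt\eta\le\sqrt\kappa\,\epsilon$, so $\eta\le\frac\epsilon{8H}$ when $\kappa$ is small.
Call $i\ge1$ an anchor if $\pi_0(i)=i$, and define its level $\ell$ and parent $j$ as in the algorithm.
Since $2^H\Delta>S$, all levels are below $H$.
A parent is either $0$ or an anchor of higher level, so every anchor is at most $H$ links from $0$.
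Each anchor of level $\ell$ opens a new cell of length $2^\ell\Delta$, so there are at most $S/(2^\ell\Delta)$ of them.
Likewise there are at most $S/\Delta\le2^H$ anchors in total.

An anchor of level $\ell$ is within distance $2^{\ell+1}\Delta$ of its parent.
By~\eqref{eq:holder} and $p\ge2$, each of its draws satisfies
\[
\|Z\|_2\le2^{(\ell+1)/p}\epsilon/4+\eta\le2^{\ell/2}\epsilon/2.
\]
By Chebyshev's inequality, each average is within $\frac\epsilon{4H}$ of $\E Z$ with probability at least $\frac34$.
By Hoeffding's inequality, the median is too, except with probability $e^{-n/8}\le\delta2^{-H}$.
Thus with probability at least $1-\delta$ every anchor has error at most $H(\frac\epsilon{4H}+\eta)\le\frac{3\epsilon}8$.
Any other index $i$ inherits the estimate of $\pi_0(i)$, which by~\eqref{eq:holder} adds an error of at most $\frac\epsilon4+2\eta\le\frac\epsilon2$.

Each level uses at most $16H^2nS/\Delta$ draws, so the cost is at most $16qH^3nS(4c/\epsilon)^p$.
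\end{proof}

\subsection{Tracking with unknown step sizes}

In~\cite{gks}, unknown step sizes are handled by estimating the norm of each step.
Our norm will be a supremum norm, which cannot be estimated from few queries.
We instead estimate the second moment of the estimator itself from a pilot sample, in the spirit of Dagum et al.~\cite{dagum}.

\begin{theorem}[Tracking, unknown step sizes]
\label{thm:unknown}
If $F$ has a $\beta$-concentrated estimator, then it can be tracked at cost $\tO(S\epsilon^{-1-p/2}+m/\epsilon)$ by an algorithm that is given neither $S$ nor the $\alpha_i$.
For $\beta\ge\frac12$ this is $\tO(S/\epsilon^2+m/\epsilon)$.
\end{theorem}

\begin{proof}
Set $H=\lceil\log_2(m+1)\rceil$, $\eta=\frac\epsilon{2H}$, and $\Lambda=\ln(3m/\delta)$.
The parent of $i$ is now $j=i-2^\ell$, where $2^\ell$ is the largest power of two dividing $i$.
At time $i$, take $\lceil8c\Lambda/\eta\rceil$ draws of $Z=\Est_\eta(v_i,v_j)$ and let $\hat s$ be the average of their squares.
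Then let $\hat D_i$ be the average of $\lceil4(\hat s+c\eta)\Lambda/\eta^2\rceil$ fresh draws, and output $\tilde F_i=\tilde F_j+\hat D_i$.

Let $s=\E Z^2$.
If $s\ge c\eta$, the Chernoff bound for $Z^2/c^2\in[0,1]$ gives $\Prob[\hat s<s/2]\le e^{-\Lambda}$.
So in all cases $s\le2\hat s+c\eta$ except with probability $e^{-\Lambda}$.
On that event, Bernstein's inequality gives $|\hat D_i-\E Z|\le\eta$ except with probability $2e^{-\Lambda}$.
Every index is at most $H$ links from $0$, so with probability at least $1-\delta$ all errors are at most $2H\eta=\epsilon$.

The expected number of draws at time $i$ is $\BigO(\Lambda(s/\eta^2+c/\eta))$.
Write $a_i=\|v_i-v_j\|$.
By~\eqref{eq:holder} and the inequality $t^{2/p}\le1+t$,
\[
s\le2c^2a_i^{2/p}+2\eta^2\le2c^2\epsilon\,(1+a_i\epsilon^{-p/2})+2\eta^2.
\]
For each $\ell$ the intervals $(j,i]$ are disjoint, so $\sum_ia_i\le HS$.
Summing over $i$ bounds the cost by $\BigO(qc^2H^3\Lambda(S\epsilon^{-1-p/2}+m/\epsilon))$.
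\end{proof}

Both algorithms use fresh randomness after $v_i$ is revealed.
By conditioning on the past, the proofs therefore also cover sequences that depend on earlier outputs, provided the bound $S$ always holds.

\section{Application: Dirichlet evaluation on moving domains}
\label{sec:moving}

Fix $d\ge2$ and let $\B$ be the open unit ball of $\R^d$.
For an open set $U$, let $r_U(y)$ be the distance from $y$ to $\R^d\setminus U$.
Let $\tau_U=\inf\{t\ge0:W_t\notin U\}$ be the exit time of a Brownian motion $W$.

An {\bf instance} $v=(\Omega,f,g,x)$ consists of an open set $\Omega\subseteq\B$, a Borel source $f:\overline\B\to[-1,1]$, a $1$-Lipschitz function $g:\overline\B\to[-1,1]$, and a point $x\in\overline\B$.
We wish to track
\begin{equation}
F(v)=u(x),\qquad\text{where}\qquad u(y)=\E_y\Big[g(W_{\tau_\Omega})+\int_0^{\tau_\Omega}f(W_t)\,dt\Big].
\end{equation}
This $u$ is the solution of $-\frac12\Delta u=f$ in $\Omega$ with $u=g$ outside $\Omega$.
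The point $x$ is given, and a {\bf query} evaluates $r_\Omega$, $f$, or $g$ at one point.
We identify $\Omega$ with $r_\Omega$ and use the norm
\begin{equation}
\|v-v'\|=\|r_\Omega-r_{\Omega'}\|_\infty+\|f-f'\|_\infty+\|g-g'\|_\infty+|x-x'|.
\end{equation}
The first term is the Hausdorff distance between the complements of the two domains.
The zero instance has an empty domain, and we always include it in $\mathcal X$.

The geometry enters through a classical condition from potential theory (see, e.g.,~\cite{ancona}), which governs the H\"older continuity of solutions up to the boundary.

\begin{definition}[Regularity and Exponent]
\label{def:regular}
For $K\ge1$ and $\beta\in(0,1]$, an open set $D$ is {\bf $(K,\beta)$-regular} if
\begin{equation}\label{eq:regular}
\Prob_y[\tau_{B(y,R)}<\tau_D]\le K\,(r_D(y)/R)^\beta\qquad\text{for all $y$ and all $0<R\le1$.}
\end{equation}
A {\bf shape class} is a nonempty family $\mathcal D$ of nonempty open sets that is closed under translations and under enlargements $D\mapsto\lambda D$, $\lambda\ge1$.
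Its instances are those with $\Omega=D\cap\B$ for some $D\in\mathcal D$.
Its {\bf exponent} $\beta_*$ is the supremum of the $\beta$ for which all members are $(K,\beta)$-regular with a common $K$, and is $0$ if there is no such $\beta$.
\end{definition}

Convex sets are $(2d,1)$-regular (Appendix~\ref{app:wos}).
Simply connected planar domains are $(K,\frac12)$-regular for an absolute constant $K$ by Beurling's estimate~\cite[Section~3.8]{lawler}, and the slit plane shows that their exponent is exactly $\frac12$.
Domains with a uniform exterior cone condition are $(K,\beta)$-regular with $K$ and $\beta>0$ depending only on the cone~\cite[Section~3.1]{mp}.
Their exponent is the degree $b$ of the positive homogeneous harmonic function outside the infinite cone that vanishes on its boundary (cf.~\cite{burkholder}).

We can now state our main result.
From here on, constants may depend on $d$, $K$, and the exponents.

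\begin{theorem}[Optimal Cost on Moving Domains]
\label{thm:main}
Consider sequences of instances of a shape class $\mathcal D$ with exponent $\beta_*$, with path length at most $S$, where $S\ge4$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose all members of $\mathcal D$ are $(K,\beta)$-regular.
With known step sizes, $F$ can be tracked at cost
\[
\tO\big(S\,\epsilon^{-\max\{2,\,1/\beta\}}\big).
\]
With unknown step sizes, it can be tracked at cost $\tO(S\epsilon^{-\max\{2,\,1+1/(2\beta)\}}+m/\epsilon)$.
\item Let $\delta\le\frac13$ and let $\epsilon$ be small enough in terms of $d$.
Even with known step sizes, every algorithm that tracks $F$ has cost
\[
\Omega\big(S\,\epsilon^{-\max\{2,\,1/\beta_*\}}\big)
\]
on some sequence, and if $\beta_*=0$ its cost cannot be bounded in terms of $S$ and $\epsilon$.
With unknown step sizes and any length $m\ge S$, its worst-case cost is $\Omega(S/\epsilon^2+m/\epsilon)$.
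\end{enumerate}
\end{theorem}

We prove part (ii) in Section~\ref{sec:lower}.
For part (i), note that intersections of $(K,\beta)$-regular sets are $(K,\beta)$-regular, because $r_{U\cap U'}=\min\{r_U,r_{U'}\}$ and $\tau_{U\cap U'}=\min\{\tau_U,\tau_{U'}\}$.
In particular $D\cap\B$ is regular once we take $K\ge2d$.
Part (i) then follows from Theorems~\ref{thm:known} and~\ref{thm:unknown} and the next result.

\begin{theorem}[Concentrated Estimator for Moving Domains]
\label{thm:estimator}
On instances whose domain is $(K,\beta)$-regular, $F$ has a $\beta$-concentrated estimator with $c=\BigO(\log^2\frac1\eta)$ and $q=\BigO(\log^3\frac1\eta)$.
\end{theorem}

To see the difficulty, take $f=0$, $g(z)=|z|$, and $x=0$ in the plane.
Compare a slit disk whose slit ends at distance $\alpha$ from $x$ with one whose slit ends at $x$.
The two solutions differ by $\BigO(\sqrt\alpha)$.
However, under any coupling of the exit points $Y$ and $Y'$, the difference $g(Y)-g(Y')$ equals $1$ with probability of order $\sqrt\alpha$.
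Its standard deviation is therefore of order $\alpha^{1/4}$, and we need $\alpha^{1/2}$.
The rare paths that escape from the boundary have to be simulated more often and given less weight.

\subsection{Walk on spheres}

Fix a shell width $\xi\in(0,\frac12)$ and put $J=\lceil\log_2(2/\xi)\rceil$.
A {\bf walk in $U$} starts at $X_0=y$ and draws $X_{n+1}$ uniformly from the sphere of radius $r_U(X_n)$ around $X_n$.
It stops at the first index $T$ with $r_U(X_T)\le\xi$, or optionally earlier, on first entering a prescribed set.
At each step it also draws a point $Y_n$ from the current ball, with density proportional to the Green function of the ball with pole at the center.
It returns the endpoint $X=X_T$ and the measure $\mu$ given by
\[
\mu(f)=\frac1d\sum_{n<T}r_U(X_n)^2f(Y_n).
\]
We can realize $X_n$ as $W_{\sigma_n}$ for stopping times $\sigma_n\le\tau_U$, with strict inequality when $X_n\in U$.

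For $U\subseteq\B$, the event in~\eqref{eq:regular} is impossible when $R\ge2$.
Hence~\eqref{eq:regular} holds for all $R>0$ with $2K$ in place of $K$.
We will use the following standard facts, which are proved in Appendix~\ref{app:wos}.

\begin{lemma}[Walk on Spheres]
\label{lem:wos}
Consider a walk from $y$ in a $(K,\beta)$-regular set $U\subseteq\B$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item The expected number of steps is $\BigO(J)$.
\item For every instance with $\Omega\supseteq U$, we have $u(y)=\E[u(X)+\mu(f)]$.
\item We have $\E|X-y|^2=d\,\E\mu(1)$.
If all $X_n$ lie in a fixed set of diameter at most $L$, then for all integers $k\ge1$ we have $\E\mu(1)^k\le k!\,L^{2k-2}\,\E\mu(1)\le k!\,L^{2k}$.
\item For every instance with $\Omega=U$ and every $z$ with $r_\Omega(z)\le\xi$, we have $|u(z)-g(z)|=\BigO(J\xi^\beta)$.
\end{enumerate}
\end{lemma}

\subsection{Splitting near the boundary}

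We next estimate $\phi=u-g$ at a point $y$ with fluctuations of order $r_\Omega(y)^\beta$.
Algorithm~\ref{alg:split} moves a population of $N$ walks outward from $y$, one dyadic scale at a time.
After each scale it refills the population from the survivors and lowers their common weight accordingly.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\Split(v,y)$}
\label{alg:split}
\KwIn{instance $v=(\Omega,f,g,x)$, point $y\in\overline\B$, shell width $\xi$, population size $N$}
\lIf{$r_\Omega(y)\le\xi$}{\Return $0$}
$w_0\gets1$, and the only survivor of stage $0$ is $y$\;
\For{$j=1,\dots,J$, while there are survivors}{
$R_j\gets2^jr_\Omega(y)$\tcp*{set the scale}
\For{$\ell=1,\dots,N$, independently}{
draw $z_\ell$ uniformly from the survivors of stage $j-1$\;
walk in $\Omega$ from $z_\ell$, also stopping on entering $\{z:|z-y|\ge R_j\}$\;
let $z'_\ell$ be the endpoint and $\mu_\ell$ the measure, and call $z'_\ell$ a survivor if $r_\Omega(z'_\ell)>\xi$\;
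}
$Z_j\gets\frac{w_{j-1}}N\sum_{\ell}\big(g(z'_\ell)-g(z_\ell)+\mu_\ell(f)\big)$\tcp*{weighted reward}
$w_j\gets\frac{w_{j-1}}N\cdot(\text{number of survivors})$\tcp*{update the weight}
}
\KwOut{$\sum_jZ_j$}
\end{algorithm}

\begin{lemma}[Splitting]
\label{lem:split}
Let $\Omega$ be $(K,\beta)$-regular and let $Z=\Split(v,y)$.
For every $N\ge1$, the expected cost is $\BigO(NJ^2)$, and
\[
|\E Z-\phi(y)|=\BigO(J\xi^\beta),\qquad\|Z\|_k\le6kJ\quad\text{for all integers }k\ge1.
\]
If $N\ge(32K)^2J$, then also $\|Z\|_2=\BigO(J\,r_\Omega(y)^\beta)$.
\end{lemma}

\begin{proof}
If $r_\Omega(y)\le\xi$, the claim is Lemma~\ref{lem:wos}(d), so assume otherwise.
There are at most $NJ$ walks, and the cost follows from Lemma~\ref{lem:wos}(a).
Let $\mathcal F_j$ be the history through stage $j$.
Let $\nu_j$ be the measure that spreads mass $w_j$ evenly over the survivors of stage $j$, counted with multiplicity.
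After extinction we set $\nu_j$, $w_j$, and $Z_j$ to zero.
Since $R_J\ge2$, stage $J$ has no survivors, so $w_J=0$.

\emph{Mean.}
By Lemma~\ref{lem:wos}(b), a walk from $z$ with endpoint $z'$ satisfies $\phi(z)=\E[g(z')-g(z)+\mu(f)+\phi(z')]$.
Therefore
\[
\nu_{j-1}(\phi)=\E\Big[Z_j+\nu_j(\phi)+\frac{w_{j-1}}N\sum_{\ell:\,r_\Omega(z'_\ell)\le\xi}\phi(z'_\ell)\ \Big|\ \mathcal F_{j-1}\Big].
\]
By Lemma~\ref{lem:wos}(d), the last term is at most $(w_{j-1}-w_j)\cdot\BigO(J\xi^\beta)$ in absolute value.
Taking expectations and summing over $j$ gives the bound on the bias.

\emph{Rewards.}
In stage $j$, a step is taken only from a point within $R_j$ of $y$, so it has length at most $r_\Omega(y)+R_j\le2R_j$.
By induction, all points visited in stage $j$ lie within $3R_j$ of $y$.
They thus lie in a fixed set of diameter at most $L_j=\min\{6R_j,2\}$.
By Lemma~\ref{lem:wos}(c), each reward has conditional $L^k$ norm at most $L_j+kL_j^2\le3kL_j$.
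Hence
\begin{equation}\label{eq:reward}
\|Z_j\|_k\le3kL_j\|w_{j-1}\|_k.
\end{equation}
Since $w_{j-1}\le1$, this gives $\|Z\|_k\le6kJ$.

\emph{Weights.}
For $i\le j$, let $P_{i,j}(z)$ be the probability that a single walk from $z$, run through stages $i+1,\dots,j$, survives all of them.
In particular $P_{j,j}=1$.
A survivor $z$ of stage $i$ has $|z-y|\le3R_i$ and $r_\Omega(z)\le4R_i$.
If $j\ge i+2$, then surviving stage $j$ requires the Brownian path to reach distance $R_j-3R_i\ge R_j/4$ from $z$ before leaving $\Omega$.
With $A=32K$, regularity gives
\begin{equation}\label{eq:survive}
P_{i,j}(z)\le A\,2^{-\beta(j-i)}.
\end{equation}
For $j\le i+1$ the same bound holds because its right side exceeds $1$.

Fix $j$.
By the Markov property, $M_i=\nu_i(P_{i,j})$ is a martingale for $i=0,\dots,j$, with $M_0=P_{0,j}(y)$ and $M_j=w_j$.
Given $\mathcal F_{i-1}$, the variable $M_i$ is $w_{i-1}$ times an average of $N$ independent variables, each of which lies in $[0,A2^{-\beta(j-i)}]$ by~\eqref{eq:survive}.
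Orthogonality of martingale increments yields
\[
\E w_j^2\le A^24^{-\beta j}+\frac{A^2}N\sum_{i=1}^j4^{-\beta(j-i)}\,\E w_{i-1}^2.
\]
Put $b_j=4^{\beta j}\E w_j^2$.
For $N\ge A^2J$ we get $b_j\le A^2+\frac4J\sum_{i<j}b_i$, and induction gives $b_j\le A^2(1+\frac4J)^j\le e^4A^2$ for $j\le J$.

Thus $\|w_{j-1}\|_2=\BigO(2^{-\beta j})$, while $L_j\le6R_j^\beta=6\cdot2^{\beta j}r_\Omega(y)^\beta$.
By~\eqref{eq:reward}, $\|Z_j\|_2=\BigO(r_\Omega(y)^\beta)$ for every $j$.
Summing over the $J$ stages completes the proof.
\end{proof}

\subsection{Comparing two instances}

We now prove Theorem~\ref{thm:estimator} by reducing the comparison of two instances to at most four calls to $\Split$.

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Take $N=\lceil(32K)^2J\rceil$ and let $\alpha=\|v-v'\|$.
Since $\alpha\le7$, we have $\alpha=\BigO(\alpha^\beta)$.
Let $u'$ be the solution for $v'$, and write
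\[
F(v)-F(v')=\big(u(x)-u'(x)\big)+\big(u'(x)-u'(x')\big).
\]

\emph{Moving the domain and the data.}
Run one walk from $x$ in $U=\Omega\cap\Omega'$, obtaining $X$ and $\mu$, and set
\begin{equation}\label{eq:Z1}
Z^{(1)}=\mu(f-f')+(g-g')(X)+\Split(v,X)-\Split(v',X).
\end{equation}
Lemma~\ref{lem:wos}(b) applies to both instances.
Together with Lemma~\ref{lem:split}, it gives $\E Z^{(1)}=u(x)-u'(x)+\BigO(J\xi^\beta)$.
The first two terms of~\eqref{eq:Z1} have $L^k$ norm $\BigO(k\alpha)$ by Lemma~\ref{lem:wos}(c).
One of $r_\Omega(X)$ and $r_{\Omega'}(X)$ is at most $\xi$, so both are at most $\alpha+\xi$.
Hence $\|Z^{(1)}\|_2=\BigO(J(\alpha+\xi)^\beta)$.

\emph{Moving the point.}
Let $h=x-x'$ and $\rho=r_{\Omega'}(x')/2$.
If $\rho\le|h|$, then $r_{\Omega'}\le3|h|$ at both points, and we set
\[
Z^{(2)}=g'(x)-g'(x')+\Split(v',x)-\Split(v',x').
\]
By Lemma~\ref{lem:split}, this estimates $u'(x)-u'(x')$ with bias $\BigO(J\xi^\beta)$, and $\|Z^{(2)}\|_2=\BigO(J|h|^\beta)$.

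If $\rho>|h|$, then $\overline{B(z,\rho)}\subset\Omega'$ for every $z$ on the segment from $x'$ to $x$.
The function $u'$ is $C^1$ in $\Omega'$ because $f'$ is bounded~\cite[Lemma~4.1]{gt}.
Differentiating the Poisson kernel and the Green function of the ball at its center gives the usual gradient formula (cf.~\cite{sawhney})
\[
\nabla u'(z)=\E\Big[\theta\Big(\frac d\rho\,u'(z+\rho\theta)+2\rho(1-s^d)f'(z+s\rho\theta)\Big)\Big],
\]
where $\theta$ is uniform on the unit sphere and $s$ is independent and uniform on $[0,1]$.
We draw $z$ uniformly from the segment, independently of $\theta$ and $s$, and set
\begin{equation}\label{eq:Z2}
Z^{(2)}=\langle h,\theta\rangle\Big(\frac d\rho\big[g'(z+\rho\theta)-g'(z)+\Split(v',z+\rho\theta)\big]+2\rho(1-s^d)f'(z+s\rho\theta)\Big).
\end{equation}
The term $g'(z)$ does not affect the mean, since $\E\theta=0$.
As $|h|<\rho$, we get $\E Z^{(2)}=u'(x)-u'(x')+\BigO(J\xi^\beta)$.
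Moreover $r_{\Omega'}(z+\rho\theta)\le4\rho$, so
\[
\|Z^{(2)}\|_2=\BigO\big(J\rho^\beta|h|/\rho\big)=\BigO(J|h|^\beta).
\]

\emph{Clipping.}
By the bounds above and Lemma~\ref{lem:split}, there is a constant $C\ge1$ such that $Z=Z^{(1)}+Z^{(2)}$ has bias at most $CJ\xi^\beta$ and satisfies
\[
\|Z\|_2\le CJ(\alpha^\beta+\xi^\beta),\qquad\|Z\|_k\le CJk\quad\text{for all integers }k\ge1.
\]
We output $Z$ clipped to $[-c,c]$, where $c=2CJ^2$.
Clipping does not increase $\|Z\|_2$, and it moves the mean by at most $\E|Z|^J/c^{J-1}\le c2^{-J}\le c\xi$.
Finally, take $\xi=(\kappa\eta)^{2/\beta}$ for a small constant $\kappa$.
Since $J^2\xi^\beta=\BigO(\xi^{\beta/2})$, both the total bias and $CJ\xi^\beta$ are then at most $\eta$.
The expected cost is $\BigO(J^3)$, and $J=\BigO(\log\frac1\eta)$.
\end{proof}

\section{Application: Interior points under a cone condition}
\label{sec:interior}

The hard sequences for $\beta<\frac12$ in Theorem~\ref{thm:main} keep the evaluation point next to the boundary.
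We now show that, under a cone condition, the extra cost disappears when the point stays away from it.
Fix a closed finite circular cone of positive aperture.
A set $D$ satisfies the {\bf uniform exterior cone condition} if every $y\in\partial D$ is the vertex of a congruent cone $\Gamma_y\subseteq\R^d\setminus D$.
In this section constants may also depend on the cone and on a margin $\rho_0\in(0,1]$.

\begin{theorem}[Interior Points]
\label{thm:interior}
Consider the instances with $r_\Omega(x)\ge\rho_0$ and $\Omega=D\cap\B$, where $D$ satisfies the uniform exterior cone condition.
On these instances $F$ has a $\frac12$-concentrated estimator.
It can therefore be tracked at cost $\tO(S/\epsilon^2)$ with known step sizes, and at cost $\tO(S/\epsilon^2+m/\epsilon)$ with unknown step sizes.
\end{theorem}

Both bounds are optimal up to logarithms for $4\le S\le m$, because the last two constructions in Section~\ref{sec:lower} use only the center of the unit ball.

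The proof shows that a walk from the interior rarely ends where the boundary is most sensitive.
We express this through the mean exit time $e_U(y)=\E_y\tau_U$.
Related Lipschitz estimates for domain perturbations were proved variationally by Savar\'e and Schimperna~\cite{savare}.
We give a direct argument, based on the classical decomposition of a set with the cone property into star-shaped pieces.

\begin{lemma}[Exit Time of an Eroded Domain]
\label{lem:erode}
Let $\Omega$ and $x$ be as in Theorem~\ref{thm:interior}, and let $\Omega_s=\{z:r_\Omega(z)>s\}$ for $s>0$.
Then $e_\Omega(x)-e_{\Omega_s}(x)=\BigO(s)$.
\end{lemma}

\begin{proof}
Since $e_\Omega\le1$, we may assume $s\le\rho_0/2$.
Each cone $\Gamma_y$ with $y\in\partial D\cap\B$ contains a ball of some fixed radius $2a$.
It therefore contains $\overline{B(z_k,a)}$ for one of the $\BigO(1)$ points $z_k$ of a fixed net.
Let $E_k$ be the closure of the union of those cones that contain $\overline{B(z_k,a)}$, and discard the empty $E_k$.
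These sets are disjoint from $D$ and cover $\partial D\cap\B$.

Let $\Phi_k$ be the dilation about $z_k$ by the factor $1+s/a$, and put $E'_k=\Phi_k(E_k)$.
If a convex set contains $\overline{B(z_k,a)}$, then its image under $\Phi_k$ contains its $s$-neighborhood.
Hence $E'_k$ contains the closed $s$-neighborhood of $E_k$.
Every point of $\Omega\setminus\Omega_s$ thus lies in some $E'_k$ or outside $(1-s)\B$.
Since $\Omega\subseteq\B\setminus E_k$, every Brownian path satisfies
\begin{equation}\label{eq:pathwise}
\tau_\Omega-\tau_{\Omega_s}\le\big(\tau_\B-\tau_{(1-s)\B}\big)+\sum_k\big(\tau_{\B\setminus E_k}-\tau_{\B\setminus E'_k}\big).
\end{equation}

Let $I(U)=\int_{\R^d}e_U$.
This functional is monotone in $U$, and a dilation by $\lambda$ multiplies it by $\lambda^{d+2}$.
We have $\Phi_k(\B)\subseteq\B':=(1+Cs)\B$ for a constant $C$, so
\[
I(\B\setminus E_k)\le I\big(\Phi_k(\B\setminus E_k)\big)\le I(\B'\setminus E'_k)\le I(\B\setminus E'_k)+I(\B')-I(\B).
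\]
The last step uses the pathwise inequality $\tau_{\B'\setminus E'_k}-\tau_{\B\setminus E'_k}\le\tau_{\B'}-\tau_\B$.
By scaling, $I(\B')-I(\B)$ and $I(\B)-I((1-s)\B)$ are both $\BigO(s)$.
Taking expectations in~\eqref{eq:pathwise} and integrating over the starting point gives $I(\Omega)-I(\Omega_s)=\BigO(s)$.

Finally, $e_\Omega-e_{\Omega_s}$ is nonnegative, and it is harmonic on $\Omega_s\supseteq B(x,\rho_0/2)$.
The mean value property on this ball proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interior}]
The domains are $(K,\beta)$-regular for some fixed $K$ and $\beta>0$.
We use the estimator of Theorem~\ref{thm:estimator} with $N=1$.
Its bounds on the bias, the cost, and the effect of clipping remain valid, so only the second moment needs a new argument.
If $\alpha=\|v-v'\|\ge\rho_0/2$, the required bound follows from clipping, after enlarging $c$ by a constant factor.
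Assume therefore that $\alpha<\rho_0/2$.
Then neither instance is zero, apart from the trivial case in which both are.

For $N=1$, the output of $\Split(v,y)$ telescopes to $g(\tilde X)-g(y)+\tilde\mu(f)$ for a single walk $(\tilde X,\tilde\mu)$ from $y$ in $\Omega$.
By Lemma~\ref{lem:wos}(c), its second moment is $\BigO(\E\tilde\mu(1))$.
Lemma~\ref{lem:wos}(b) with source $1$ and boundary values $0$ gives $\E\tilde\mu(1)\le e_\Omega(y)$.

The endpoint $X=W_{\sigma_T}$ in~\eqref{eq:Z1} lies outside $\Omega_s$ for $s=\alpha+\xi$, so $\tau_{\Omega_s}\le\sigma_T\le\tau_\Omega$.
By the strong Markov property and Lemma~\ref{lem:erode},
\[
\E\,e_\Omega(X)=\E_x[\tau_\Omega-\sigma_T]\le e_\Omega(x)-e_{\Omega_s}(x)=\BigO(\alpha+\xi).
\]
The same holds for $\Omega'$, using the margin $r_{\Omega'}(x)\ge\rho_0/2$.
Hence $\|Z^{(1)}\|_2=\BigO(\sqrt{\alpha+\xi})$.

Since $|h|<\rho_0/2\le\rho$, the term $Z^{(2)}$ is given by~\eqref{eq:Z2}, and $\|Z^{(2)}\|_2=\BigO(\alpha)$.
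As $\sqrt\xi\le\kappa\eta$, we conclude that $\|Z\|_2\le\BigO(\sqrt\alpha)+\eta$ when $\kappa$ is small.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now prove Theorem~\ref{thm:main}(ii).
The arguments apply even to algorithms that may query the whole sequence before answering.
We first show that every shape class contains a domain that is as sensitive as its exponent allows, at every scale.

\begin{lemma}[Escape at Every Scale]
\label{lem:escape}
Let $\mathcal D$ be a shape class with $\beta_*<1$.
For $s\in(0,1]$, let $\psi(s)$ be the supremum of $\Prob_y[\tau_{B(y,1)}<\tau_D]$ over all $D\in\mathcal D$ and all $y$ with $r_D(y)\le s$.
Then $\psi(s)\ge(s/4)^{\beta_*}$.
\end{lemma}

\begin{proof}
By closure under enlargement, $\Prob_y[\tau_{B(y,R)}<\tau_D]\le\psi(s)$ whenever $R\le1$ and $r_D(y)\le sR$.
Let $s,t\le1$ and suppose $r_D(y)\le st/4$.
To leave $B(y,1)$ inside $D$, a path must first leave $B(y,t/4)$, at a point $z$ with $r_D(z)\le t/2$.
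It must then leave $B(z,\frac12)$.
The strong Markov property gives $\psi(st/4)\le\psi(s)\psi(t)$, and so $\psi(4(s/4)^n)\le\psi(s)^n$ for all $n\ge1$.

If the claim failed at some $s$, then $\psi(s)\le(s/4)^\gamma$ for some $\gamma\in(\beta_*,1]$.
Since $\psi$ is nondecreasing, this would give $\psi(t)\le(t/s)^\gamma$ for all $t\le1$.
All members of $\mathcal D$ would then be $(s^{-\gamma},\gamma)$-regular, contradicting the definition of $\beta_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We use three constructions.

\emph{A vibrating boundary.}
Suppose $\beta_*\le\frac12$.
If $\beta_*>0$, take $s=4(6\epsilon)^{1/\beta_*}$, and if $\beta_*=0$, take any $s\in(0,1]$.
By Lemma~\ref{lem:escape} and a translation, there are $D\in\mathcal D$ and $z\notin D$ with $|z|\le s$ and $\Prob_0[\tau_\B<\tau_D]\ge3\epsilon$.
Let $v$ and $v'$ have domains $D\cap\B$ and $(D-z)\cap\B$, and let both have $f=0$, $g(y)=|y|$, and $x=0$.
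Then $\|v-v'\|\le s$, $F(v)\ge3\epsilon$, and $F(v')=0$.\footnote{If $\beta_*>0$, the evaluation point can be kept inside both domains.
Take $z$ to be a nearest point of $\R^d\setminus D$ to $0$, translate slightly less, and apply Lemma~\ref{lem:wos}(d).}

Draw $m=1+\lfloor(S-2)/s\rfloor\ge S/(2s)$ instances independently and uniformly from $\{v,v'\}$.
Declare the step sizes $\alpha_1=2$ and $\alpha_i=s$ for $i\ge2$.
A run that never queries $v_i$ is the same for both values of $v_i$, and it is wrong for at least one of them.
Each $v_i$ must therefore be queried with probability at least $\frac13$, so the cost is at least $S/(6s)$.
This is $\Omega(S\epsilon^{-1/\beta_*})$ if $\beta_*>0$, and it is unbounded if $\beta_*=0$.

\emph{A random source.}
Every shape class has a member containing $\B$, so we may take $\Omega=\B$, $g=0$, and $x=0$.
Then $F(v)$ is the integral of $f$ against the Green measure of the ball, which has total mass $1/d$.
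Partition the ball into $n=\lfloor(10d\epsilon)^{-2}\rfloor$ cells of equal Green measure.
For $i\le\lfloor S/2\rfloor$, let $f_i$ take independent uniform values in $\{\pm1\}$ on the cells, and declare $\alpha_i=2$.
To reach a prescribed length $m\ge S$, repeat the last instance.

Condition on a transcript in which fewer than $n/2$ cells of $f_i$ were queried.
The unseen signs are still independent and uniform, so their sum takes any given value with probability at most $\sqrt{2/n}$.
At most $dn\epsilon+1$ of its values make the output accurate.
The conditional success probability is thus at most $(dn\epsilon+1)\sqrt{2/n}$, which is at most $\frac13$ for small $\epsilon$.
Each $f_i$ therefore receives at least $n/2$ queries with probability at least $\frac13$, and the cost is $\Omega(S/\epsilon^2)$.

\emph{An unannounced change.}
Suppose the step sizes are unknown.
Keep $\Omega=\B$, $g=0$, and $x=0$, and now use $n=\lfloor1/(3d\epsilon)\rfloor$ cells of equal Green measure.
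Compare the sequence in which every source is zero with one in which a single $f_i$ is the indicator of a single cell.
Both have path length at most $3$, and their answers at time $i$ differ by at least $3\epsilon$.
The two runs agree until $f_i$ is queried in that cell.
On the first sequence, this query must therefore occur with probability at least $\frac13$.
Summing over times and cells gives a cost of at least $mn/3=\Omega(m/\epsilon)$.
\end{proof}

The first construction uses only Laplace's equation, fixed data, and a rigidly translating shape.
For $\beta_*\le\frac12$, and in particular for simply connected planar domains, the motion of the boundary alone accounts for the optimal cost with known step sizes.
The other two constructions use rough sources, and they do not rule out cheaper methods for smooth data.

\section{Conclusion}

We determined the query complexity of tracking the solution of a Dirichlet problem on a moving domain, for every shape class, in terms of a single boundary exponent.
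The path-length bound that Gokhale, Khodak, and Silwal~\cite{gks} proved for linear maps extends to this nonlinear problem down to the Beurling exponent $\frac12$.
Below that threshold, the cost is essentially the number of times the answer can change.
The upper bound comes from splitting walks at every scale, which reduces the noise in a comparison of two domains to the worst-case size of the difference itself.

We have not optimized the logarithmic factors or tested the method numerically.
Open questions include the optimal cost at interior points without a cone condition, the exact cost of unknown step sizes when $\beta<\frac12$, and extensions to Neumann conditions and variable coefficients.

\section{AI Disclosure Statement}

This paper, including its proofs, was written by a large language model.

\appendix

\section{Preliminaries on walk on spheres}
\label{app:wos}

The facts in this appendix are standard, and we include their proofs for completeness.
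A logarithmic bound on the length of a walk was proved for thick domains in~\cite{bb}, which also uses a last-visit argument like the one below.

\begin{proof}[Proof of Lemma~\ref{lem:wos}]
Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the first time after $\sigma_n$ at which $W$ leaves the ball of radius $r_U(W_{\sigma_n})$ around $W_{\sigma_n}$.
Then $X_n=W_{\sigma_n}$ has the law of the walk.

(a) Choose $\lambda\in(0,\frac12]$ with $K(2\lambda)^\beta\le\frac12$, and consider a band $\{s<r_U\le2s\}$ with $s\le1$.
The sphere around a point of the band passes through a point outside $U$.
So with probability at least some $p_0=p_0(\lambda,d)>0$, the next point has $r_U\le\lambda s$.
To return to the band from there, the Brownian path must travel more than $s/2$ inside $U$.
By~\eqref{eq:regular}, this has probability at most $\frac12$.
Each visit to the band is thus the last one with probability at least $p_0/2$, and the expected number of visits is at most $2/p_0$.
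At most $J$ bands cover $\{\xi<r_U\le1\}$.

(b) The Green function of a ball of radius $r$ with pole at the center has total mass $r^2/d$.
Given the past, $\int_{\sigma_n}^{\sigma_{n+1}}f(W_t)\,dt$ and $r_U(X_n)^2f(Y_n)/d$ therefore have the same mean.
The claim is then the strong Markov property at $\sigma_T\le\tau_\Omega$.

(c) Put $a_n=r_U(X_n)^2/d$ for $n<T$, and $a_n=0$ otherwise.
The stopped walk is a bounded martingale whose $n$th increment has squared length $d\,a_n$.
This gives $\E|X-y|^2=d\,\E\mu(1)$.
It also shows that, given the walk up to step $j$, the conditional mean of $\sum_{n\ge j}a_n$ is at most $L^2$.
Since $a_j$ is determined by the walk up to step $j$, we can sum out $n_k,\dots,n_2$ in turn in
\[
\E\mu(1)^k\le k!\,\E\sum_{n_1\le\dots\le n_k}a_{n_1}\cdots a_{n_k},
\]
gaining a factor of at most $L^2$ each time.

(d) Write $\tau=\tau_\Omega$.
Since $|W_\tau-z|\le2\le d$, we have $\E_z\tau=\E_z|W_\tau-z|^2/d\le\E_z|W_\tau-z|$.
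Therefore
\[
|u(z)-g(z)|\le2\,\E_z|W_\tau-z|\le2\xi+2\int_\xi^22K(\xi/R)^\beta\,dR=\BigO(J\xi^\beta).\qedhere
\]
\end{proof}

Lastly, we verify that a convex open set $D$ is $(2d,1)$-regular.
We may assume $0<r_D(y)\le R$, and we choose coordinates with $D\subseteq\{z_1>0\}$ and $y_1=r_D(y)$.
The function
\[
z\mapsto\frac{|z-y|^2+d\,z_1(2R-z_1)}{R^2}
\]
is harmonic.
It is nonnegative on the closure of $D\cap B(y,R)$, at least $1$ on $D\cap\partial B(y,R)$, and at most $2d\,r_D(y)/R$ at $y$.
Optional stopping gives~\eqref{eq:regular}.

\end{document}
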